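# The Optimal Trade-off between Size and Convergence Rate in the Recurrent Approximation of Polynomials

Claude

*Autonomous unpublished manuscript*

## Abstract

Hutter, Abadie, and Bölcskei showed that a polynomial of degree $N$ can be approximated to any accuracy by running one fixed ReLU recurrent neural network (RNN) for long enough. Their network has hidden dimension $O(N)$ and error $2^{-\Omega(t/\log N)}$ at time $t$. Later work achieved constant dimension with error $2^{-\Omega(t/N)}$.

We determine the best exponent as a function of both the degree $N$ and the hidden dimension $m$. For every $m$ above an absolute constant, we construct an RNN whose error decays like $2^{-\Omega(\gamma t)}$, where
$$\gamma=\min\{1,\,m^2/N\}\,\log m .$$
For almost every polynomial, no RNN with recurrent weights polynomially bounded in $m$ has an exponent of larger order. In particular, dimension $\Theta(\sqrt{N/\log N})$ is necessary and sufficient for error $2^{-t}$, and dimension $\Theta(\sqrt N)$ for error $N^{-\Omega(t)}$. For worst-case bounds that take effect within polynomial time, these two thresholds also hold for unrestricted weights.

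## 1 Introduction

Approximation theorems for feed-forward networks, from universal approximation [4] to the quantitative theory of deep ReLU networks [5, 6], select a network once the error tolerance is known. Hutter, Abadie, and Bölcskei [1] proposed to select the network first and to meet every tolerance by iterating it. The relevant resources are then the size of the network and its runtime. This paper determines how the two are related when the target is a polynomial.

**Definition 1 (RNN [1]).** Let $\rho(z)=\max\{0,z\}$ act componentwise. An RNN $\mathcal R$ of hidden dimension $m$ has weights $A_h\in\mathbb R^{m\times m}$, $A_x,b_h\in\mathbb R^m$, $A_o\in\mathbb R^{1\times m}$, and $b_o\in\mathbb R$. It receives the input $x\in\mathbb R$ at time $0$ only, and computes
$$h[0]=\rho(A_xx+b_h),\qquad h[t]=\rho(A_hh[t-1]+b_h),\qquad (\mathcal{RD}x)[t]=A_oh[t]+b_o .$$
The entries of $A_h$ are called the recurrent weights.

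For $D>0$ and $p(x)=\sum_{n=0}^Na_nx^n$, put
$$\|a\|_D=\sum_{n=0}^N|a_n|D^n,\qquad e_t(\mathcal R,p)=\sup_{|x|\le D}\big|(\mathcal{RD}x)[t]-p(x)\big| .$$
We say that $\mathcal R$ attains the *exponent* $g$ if $e_t(\mathcal R,p)$ is at most a constant multiple of $2^{-gt}$. The main theorem of [1] gives, for $D\ge1$, an RNN of dimension at most $80N+11$ with
$$e_t(\mathcal R,p)\le 16ND^{2N}\|a\|_1\,2^{-t/(2\lceil\log N\rceil)},\qquad t\ge16\log N .$$

Our main result holds for all sufficiently large dimensions, independently of $N$. Define
$$\gamma=\gamma(m,N)=\min\{1,\,m^2/N\}\,\log m .$$

**Theorem 2.** *There are absolute constants $c,C,m_0>0$ with the following property. Let $N\ge2$, $m\ge m_0$, $D>0$, and $a_0,\dots,a_N\in\mathbb R$. There is an RNN $\mathcal R$ of hidden dimension at most $m$, with recurrent weights bounded by $m^C$, such that*
$$e_t(\mathcal R,p)\le mN\|a\|_D\,2^{-c\gamma t}\qquad\text{for all }t\ge C(\log m)^{13},\tag{1}$$
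$$e_t(\mathcal R,p)\le mN\|a\|_D\,2^{-c\min\{\gamma,1\}t}\qquad\text{for all }t\ge0.\tag{2}$$

The table compares this with the earlier results.

| Result | Hidden dimension | Exponent |
|---|---|---|
| Hutter, Abadie, Bölcskei [1] | $80N+11$ | $1/(2\lceil\log N\rceil)$ |
| Abadie, Hutter, Bölcskei [2] | $5320$ | $1/(72(N+1))$ |
| Huang, Pang, Ye [3] | $94$ | $\Omega(1/N)$ |
| Theorem 2 | any $m_0\le m\le\sqrt N$ | $\Omega(m^2\log m/N)$ |
| Theorem 2 | $O(\sqrt{N/\log N})$ | $1$ |
| Theorem 2 | $O(\sqrt N)$ | $\Omega(\log N)$ |

Thus the dimension in [1] can be reduced to its square root while the exponent grows by a factor of order $\log^2N$. The next theorem shows that $\gamma$ is the correct order.

**Theorem 3.** *Let $m,N\ge2$ and $D>0$, and write $\Gamma(\mathcal R,p)=\limsup_{t\to\infty}t^{-1}\log(1/e_t(\mathcal R,p))$. All RNNs below have hidden dimension at most $m$.*

1. *If $p$ is not affine, every RNN satisfies $\Gamma(\mathcal R,p)\le2\log(m+1)$.*
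2. *Let $N\ge6m^2$ and $\Lambda\ge1$. For Lebesgue-almost every $a\in\mathbb R^{N+1}$, every RNN with recurrent weights bounded by $\Lambda$ satisfies $\Gamma(\mathcal R,p)\le12\,(m^2/N)\log(m\Lambda)$.*
3. *Let $N\ge6m^2$ and $t\ge1$. There is a $p$ of degree at most $N$ with $\|a\|_D\le1$ such that every RNN, with arbitrary real weights, satisfies*
$$\log\frac1{e_t(\mathcal R,p)}=O\Big(N+t\,\frac{m^2}{N}\min\{m,\log(Nt)\}\Big).$$

By Theorem 2 and parts 1 and 2, the best exponent attainable with recurrent weights bounded by $m^C$ is $\Theta(\gamma)$ for almost every polynomial. This gives the two thresholds in the abstract.

Part 3 treats unrestricted weights. Fix $q\in\mathbb N$ and let $N\ge 6m^2$. Suppose that every $p$ with $\|a\|_D\le1$ admits an RNN of dimension $m$ with $e_t\le2^{N^q-gt}$ for all $t\ge N^q$. Taking $t=N^{q+2}$ gives
$$g=O_q\big((m^2/N)\min\{m,\log N\}\big).$$
This has the order of $\gamma$ if $m$ is bounded or if $m\ge N^\epsilon$ for a fixed $\epsilon>0$. It also yields both thresholds.

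**Notation.** Logarithms are to base 2, and $0^0=1$. The symbols $O,\Omega,\Theta,\asymp$ hide absolute constants unless stated otherwise. We write $\lfloor y\rfloor_\delta=\delta\lfloor y/\delta\rfloor$.

### 1.1 Relationship to earlier work

The closest results are [2] and [3]. Both approximate every continuous function with a network of bounded dimension, and both obtain an exponent of order $1/N$ for polynomials. Theorem 11 of [3] also covers several variables and proves that this order is sharp at each fixed $m$, with constants whose dependence on $m$ is not specified. For feed-forward networks of width $W$ and depth $L$, errors of the form $W^{-\Omega(L)}$ for a fixed polynomial go back to Lu, Shen, Yang, and Zhang [7]; see also [8]. Those networks are chosen for a given accuracy.

Our construction draws on several known ideas.

- Restarting at doubled precision while holding the last output comes from [1].
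- Driving real registers by a stored program is the method of [2, 3]. The stack encoding is that of Siegelmann and Sontag [9].
- We use sawtooth maps [10, 5], extraction of digits from weights [11], and the median of three shifted copies [7].
- Digit-driven matrix products and rescaling arguments related to Lemmas 6 and 9 appear in work on refinable functions [15, 16].
- Evaluating a polynomial through a square array of coefficients is due to Paterson and Stockmeyer [12].

Two further steps produce the exponent $\gamma$. First, we pack many coefficients into each weight, in the manner of Kronecker substitution, and unpack only *after* evaluation. A single real number is then decoded, in place of the $N+1$ coefficients. Second, we multiply a vector of length $s$ by a scalar at a rate of $\Omega(\log s)$ bits per time step, using only $O(s)$ neurons. For this we apply Strassen's algorithm [13] to the digits of the scalar. Strassen's algorithm has been used before in networks that multiply matrices [14].

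The lower bounds adapt standard arguments. Part 1 of Theorem 3 is the known piece-counting bound [10, 5, 2]. Part 2 is a covering argument. Part 3 counts sign patterns as in [11, 17], using several thresholds per interpolation node as in [3].

## 2 Running programs on an RNN

This section reduces the design of an RNN to the writing of a program. Throughout Sections 2–5, fix an integer $\kappa\ge1$ and put
$$K=2^\kappa,\qquad s=K^2 .$$
The resulting RNN will have dimension $O(K^4)$.

A *block of size $w$* is a feed-forward ReLU network with $O(1)$ layers, $O(w)$ neurons, and weights and biases bounded by $K^{O(1)}$. The identity, minimum, maximum, and median of three numbers are blocks of size 1. We need four more blocks.

**Gating.** If $\phi\in\{0,1\}$ and $|z|\le M=K^{O(1)}$, then
$$\phi z=\rho(z-M+M\phi)-\rho(-z-M+M\phi).$$
Two such blocks handle $\phi\in\{0,\pm1\}$.

**Lookup.** Let $f$ be a function on $\{0,\dots,Q\}$, with $Q$ and $|f|$ bounded by $K^{O(1)}$. Linear interpolation gives $f(e)=f(0)+\sum_{j<Q}c_j\rho(e-j)$, a block of size $Q$. Different functions of the same $e$ share these neurons. For $\theta\ge0$ we have
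$$\theta f(e)=f(0)\theta+\sum_{j<Q}c_j\,\rho(\theta e-j\theta),$$
so a block of size $Q$ also maps $(\theta,\theta e)$ to $\theta f(e)$.

**Stacks.** Encode a finite or infinite sequence $e_1,e_2,\ldots\in\{0,\dots,Q-1\}$ as $\sigma=\sum_i2e_i(2Q)^{-i}\in[0,1)$. Pushing a symbol $e$ is the affine map $\sigma\mapsto(2e+\sigma)/(2Q)$. Since $2Q\sigma\in[2e_1,2e_1+1)$, the top symbol is
$$e_1=\sum_{j=1}^{Q-1}\big(\rho(2Q\sigma-2j+1)-\rho(2Q\sigma-2j)\big),$$
and the remaining stack has code $2Q\sigma-2e_1$. Popping is thus a block of size $Q$.

**Folding.** Let $\tau(z)=\operatorname{dist}(z,2\mathbb Z)$. On $[0,1]$, the map $u\mapsto\tau(Ku)$ has $K$ affine pieces and is a block of size $K$. As $\tau$ is even and 2-periodic, $\tau(K\tau(z))=\tau(Kz)$. Hence $i$ applications of this block send $y\in[0,1]$ to $\tau(K^iy)$.

**Definition 4.** A *machine* has $O(K^4)$ real registers, including an input register and an output register, and $O(1)$ *instructions*. An instruction is a block of size $K^4$ that maps the register contents and an *operand* in $\{0,\dots,K-1\}$ to new register contents. The *program* is an infinite sequence of instruction–operand pairs that does not depend on the input. Each step executes the next pair and then clips every register to $[-K,K]$. Initially, all registers except the input register are zero.

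**Lemma 5.** *For every machine there are an integer $\ell=O(1)$ and an RNN $\mathcal R$, of hidden dimension $O(K^4)$ and with recurrent weights bounded by $K^{O(1)}$, with the following property. For $|x|\le1$, we have $(\mathcal{RD}x)[0]=0$. For $t\ge1$, the value $(\mathcal{RD}x)[t]$ is the content of the output register after $\lfloor(t-1)/\ell\rfloor$ steps on input $\rho(x)$.*

*Proof.* Store the program in an additional register, as a stack over an alphabet of size $O(K)$. One machine step is then a single block $F$ of size $K^4$. It pops a symbol and looks up the operand and the indicators of the instructions. It then evaluates all instructions, clips their results, gates them by the indicators, and adds them. Let $\ell$ be the number of hidden layers of $F$.

Add three neurons to each layer. They carry the constant 1 and the positive and negative parts of the output register of the state to which $F$ is being applied. Replace all biases by connections from the constant neuron of the preceding layer, and merge the last affine map of $F$ with the first. The layers now form a directed cycle without biases. Take their neurons as the hidden state, together with
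$$n_1[t]=\rho(1),\qquad n_2[t]=\rho(1-n_1[t-1]),\qquad n_3[t]=\rho(x\,\mathbf 1_{\{t=0\}}),$$
where $n_1[-1]=0$. We have $(n_2,n_3)=(1,\rho(x))$ at time 0, and both vanish afterwards. Connect these two neurons to the first layer so that they supply the constant 1 and the initial state, including the program code.

By induction, at time $t\ge1$ all layers other than layer $1+((t-1)\bmod\ell)$ vanish. That layer has the values arising when $F$ is applied to the state after $\lfloor(t-1)/\ell\rfloor$ steps. As readout, take the sum over all layers of the signed copies of the output register. ∎

## 3 Digit extraction and multiplication

We now develop exact arithmetic on numbers with $k$ digits in base $K$. Here $k\ge4$ is a power of two, and
$$\delta=K^{-k},\qquad\mathbb G_k=\delta\mathbb Z\cap[0,1).$$
For $\zeta=\sum_{i=1}^kd_iK^{-i}\in\mathbb G_k$, let $\langle\zeta\rangle$ be the stack code of $(d_k,\dots,d_1)$, with $Q=K$. The least significant digit is on top.

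A *routine of size $w$ and length $T$* is a sequence of $T$ machine steps that uses $O(w)$ registers and a list of $O(1)$ blocks of size $w$. The list does not depend on $k$; only the sequence of steps does. A routine initializes its work registers, operates on copies of its arguments, and changes only its work and result registers. Copies of a routine can run in parallel, and their sizes then add. On the arguments specified below, all registers stay in $[-K,K]$, so clipping has no effect.

Any constant in $K^{-L}\mathbb Z\cap[0,1)$ can be loaded in $L+1$ steps: set $z=0$ and repeat $z\leftarrow(d+z)/K$, with its digits as operands $d$.

The first task is to extract the digits of a real number. Amplifying each comparison separately would take quadratic time. We instead record the digits at a very small scale and amplify once.

**Lemma 6.** *A routine of size $K$ and length $O(k)$ maps every $y\in[0,1]$ with $\operatorname{dist}(y,\delta\mathbb Z)\ge\delta^3$ to $\langle\lfloor y\rfloor_\delta\rangle$.*

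*Proof.* Load $\theta=\delta^3$. Let $d_1,\dots,d_k$ be the digits of $\lfloor y\rfloor_\delta$, and put $\varepsilon_i=\lfloor K^iy\rfloor\bmod2$. After $i$ rounds, three registers will contain
$$u=\tau(K^iy),\qquad\pi=\theta\varepsilon_i,\qquad\sigma=\theta\cdot\text{(stack code of }d_i,\dots,d_1).$$
Initially, $(u,\pi,\sigma)=(y,0,0)$.

Let $i<k$. We have $\operatorname{dist}(Ku,\mathbb Z)=\operatorname{dist}(K^{i+1}y,\mathbb Z)\ge\theta$. Therefore
$$\sum_{j=1}^{K-1}\min\{\theta,\rho(Ku-j)\}=\theta e,\qquad\text{where }e=\lfloor Ku\rfloor .$$
If $\varepsilon_i=0$, then $u$ is the fractional part of $K^iy$, and $d_{i+1}=e$. If $\varepsilon_i=1$, then $1-u$ is that fractional part, and $d_{i+1}=K-1-e$. Since $K$ is even, $\varepsilon_{i+1}=d_{i+1}\bmod2$.

A lookup applied to $\theta$ and $\theta e+K\pi=\theta(e+K\varepsilon_i)$ thus yields $\theta d_{i+1}$ and $\theta\varepsilon_{i+1}$. Update $\pi$, set $\sigma\leftarrow(2\theta d_{i+1}+\sigma)/(2K)$, and fold $u$. This round is one block of size $K$. After $k$ rounds, multiply $\sigma$ by $K$ a total of $3k$ times. ∎

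Once the digits of one factor are known, multiplication is exact.

**Lemma 7.** *A routine of size $K$ and length $O(k)$ maps $\langle\zeta\rangle$, for $\zeta\in\mathbb G_k$, and $v\in[0,1]$ to $\zeta v$.*

*Proof.* Start with $y=0$. Repeat $k$ times: pop a digit $d$ and set $y\leftarrow(y+dv)/K$. The product $dv=\sum_{j<K}j\,\mathbf 1_{\{d=j\}}v$ is computed by lookup and gating. ∎

Applying this routine to each entry of a vector would cost $K$ neurons per entry. The next lemma reaches the same speed with $O(1)$ neurons per entry.

**Lemma 8.** *There is a number $k_*\le4\kappa^{12}$ such that a routine of size $s$ maps $\langle\zeta\rangle$, for $\zeta\in\mathbb G_k$, and $v\in[0,1]^s$ to $\zeta v$. Its length is $O(\kappa k)$ for all $k$, and $O(k)$ for $k\ge k_*$.*

*Proof.* Let $b=2^\nu$ and $B=7^\nu(2\nu+\kappa)$, with $\nu\ge0$ an integer. Suppose that $Bb^2\le K$ and $b^2\le k$, so that $b^2$ divides $k$. We first construct a routine of length $O(k+kB/b^3)$.

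Strassen's algorithm [13], applied recursively $\nu$ times, gives an identity
$$UV=\sum_{g=1}^{7^\nu}\lambda_g(U)\,\mu_g(V)\,E_g$$
for $b\times b$ matrices. Here $\lambda_g,\mu_g$ are linear forms and $E_g$ are matrices, all with coefficients in $\{0,\pm1\}$.

Arrange $b^2$ consecutive digits in a matrix $U$, so that they represent the number $\beta=\sum_{i,j=1}^bU_{ij}K^{-(i-1)b-j}$. For $w\in[0,1]^b$, define $V(w)_{jl}=K^{-j}w_l$, and let $\alpha$ be the row vector $(K^{-(i-1)b})_{i=1}^b$. Then $\beta w^{\mathsf T}=\alpha\,U\,V(w)$.

Each $\lambda_g(U)$ is an integer of modulus less than $b^2K=2^{2\nu+\kappa}$. Its signed binary expansion has the form $\sum_{n<2\nu+\kappa}2^n\phi_{g,n}$, with $\phi_{g,n}\in\{0,\pm1\}$. Consequently,
$$\beta w^{\mathsf T}=\sum_{g,n}\big[\phi_{g,n}\,\mu_g(V(w))\big]\,2^n\alpha E_g .\tag{3}$$
Given the $\phi_{g,n}$, the right-hand side is a fixed linear function of $B$ gated products. It is therefore a block of size $B$.

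Let $q$ be the least power of two with $q\ge B/b$. Since $bq<2B\le s$, the number $bq$ divides $s$. Split $v$, and an accumulator $y\in\mathbb R^s$ initialized to zero, into $q$ batches. Each batch consists of $s/(bq)$ tiles of $b$ entries. Repeat the following $k/b^2$ times.

1. Pop $b^2$ digits into a shift register holding $U$. This takes $b^2$ steps of size $K$.
2. Compute all $\phi_{g,n}$ by lookups on the integers $\lambda_g(U)$. This is one step of size $7^\nu b^2K\le s$.
3. Do the following $q$ times. For each tile $w$ in the first batch of $v$, update the corresponding tile $y'$ of $y$ by $y'\leftarrow K^{-b^2}y'+\beta w$, using (3). Then shift the batches of $v$ and $y$ cyclically. Each such step has size $Bs/(bq)\le s$.

One pass replaces $y$ by $K^{-b^2}y+\beta v$. The digits arrive least significant first, so the final value is $\zeta v$. The length is $O\big((k/b^2)(b^2+q)\big)=O(k+kB/b^3)$.

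The choice $b=1$ is always allowed and gives length $O(\kappa k)$. Next let $b$ be the least power of two with $b\ge\kappa^6$. Since $(8/7)^6\ge2$ and $\nu=O(\kappa)$,
$$B/b^3=(7/8)^\nu(2\nu+\kappa)\le b^{-1/6}(2\nu+\kappa)=O(1).$$
Moreover, $Bb^2=\kappa^{O(1)}\le K$ once $\kappa$ exceeds an absolute constant. For such $\kappa$, put $k_*=b^2$, include the instructions for both values of $b$, and use the larger value when $k\ge k_*$. For the remaining bounded values of $\kappa$, the choice $b=1$ already gives length $O(k)$, and we put $k_*=1$. ∎

## 4 Approximation of monomials

The machine has $O(s^2)$ registers, and we need linear combinations of $s^4$ monomials. We represent each monomial as a product of four factors, taken from four short lists of powers. The factors are rounded to $k$ digits, which will allow us to separate packed coefficients in Section 5.

**Lemma 9.** *A routine of size $Ks$ and length $O(k)$ maps $\langle\zeta\rangle$, for $\zeta\in\mathbb G_k$, to $(1,\zeta,\dots,\zeta^s)$.*

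*Proof.* Starting from $z=0$, the updates $z\leftarrow(d+z)/K$ with the successively popped digits end at $z=\zeta$. For each $d$, the update acts linearly on $(1,z,\dots,z^s)$:
$$\Big(\frac{d+z}K\Big)^j=\sum_{l=0}^j\binom jl\Big(\frac dK\Big)^{j-l}K^{-l}z^l .$$
The coefficients are nonnegative and sum to at most 1. In each step, evaluate all $K$ linear maps and select the correct one by gating. ∎

Rounding is discontinuous, so we must keep its arguments away from the grid. We do this with suitable offsets.

**Lemma 10.** *There are three routines of size $Ks$ and length $O(k)$ with the following property. For every $x\in[0,1]$, at least two of them return the codes of numbers $\zeta_{f,j}\in\mathbb G_k$, for $0\le f\le3$ and $0\le j<s$, and $z\in\mathbb G_k$ such that*
$$|\zeta_{f,j}-x^{js^f}|\le(4js^f+2)\delta,\qquad|z-x^{s^4}|\le4s^4\delta .$$

*Proof.* For $0<\xi<\delta$ and $y\in[0,1]$, put
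$$\operatorname{rd}_\xi(y)=\big\lfloor\min\{y,1-\delta\}+\xi\big\rfloor_\delta\in\mathbb G_k .$$
Then $|\operatorname{rd}_\xi(y)-y|\le2\delta$. Call $\xi$ *safe for $y$* if $\min\{y,1-\delta\}+\xi$ has distance at least $\delta^3$ from $\delta\mathbb Z$. If $\xi$ is safe and has $O(k)$ digits, we can load the required constants and compute $\langle\operatorname{rd}_\xi(y)\rangle$ by Lemma 6.

The offsets $\delta/4$, $\delta/2$, and $3\delta/4$ are at mutual distance at least $\delta/4>2\delta^3$ modulo $\delta$. At least two of them are therefore safe for $x$. Each routine uses one of these offsets to round $x$. We consider a routine whose offset is safe, and call the rounded value $z_0$.

Next we choose one offset $\xi$ that is safe for all the numbers $\zeta^j$ with $\zeta\in\mathbb G_k$ and $0\le j\le s$. There are at most $(s+1)/\delta$ such numbers. The set $2\delta^3\mathbb Z\cap(0,\delta)$ contains $\delta^{-2}/2-1$ candidates, at mutual distance at least $2\delta^3$ modulo $\delta$. Each number excludes at most one candidate. Since $1/\delta\ge s^2$ and $s\ge4$, we have $\delta^{-2}/2-1>(s+1)/\delta$, so some candidate remains. It has at most $3k$ digits and does not depend on $x$.

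For $f=0,1,2,3$ in turn, use Lemma 9 and $s+1$ parallel copies of Lemma 6 to compute the codes of
$$\zeta_{f,j}=\operatorname{rd}_\xi(z_f^{\,j})\quad(0\le j\le s),\qquad z_{f+1}=\zeta_{f,s}.$$
Put $z=z_4$. The map $y\mapsto y^j$ is $j$-Lipschitz on $[0,1]$, so
$$|\zeta_{f,j}-x^{js^f}|\le j\,|z_f-x^{s^f}|+2\delta .$$
Starting from $|z_0-x|\le2\delta$, induction gives $|z_f-x^{s^f}|\le(4s^f-2)\delta$. Both claims follow. ∎

For $J=j_0+j_1s+j_2s^2+j_3s^3$ with $0\le j_f<s$, define
$$\psi_J=\prod_{f=0}^3\zeta_{f,j_f}\in\delta^4\mathbb Z\cap[0,1].$$
All factors lie in $[0,1]$, so their errors add. For $i\ge0$ and $n=J+is^4$, this gives
$$|\psi_Jz^i-x^n|\le(4n+8)\delta .\tag{4}$$

We now form a linear combination of all the $\psi_J$ without storing them individually.

**Lemma 11.** *Let $W_J\ge0$, for $0\le J<s^4$, be real numbers independent of $k$, with $\sum_JW_J\le1$. A routine of size $s^2$ maps the codes of the $\zeta_{f,j}$ to the exact value of $Y=\sum_JW_J\psi_J$. Its length is $O(\kappa k)$ for all $k$, and $O(k)$ for $k\ge k_*$.*

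*Proof.* With $s$ parallel copies of Lemma 8, we can multiply each row, or each column, of a matrix in $[0,1]^{s\times s}$ by its own number from $\mathbb G_k$. Applying both operations to the all-ones matrix gives $X_{j_0j_1}=\zeta_{0,j_0}\zeta_{1,j_1}$.

One linear instruction, with $s^2$ inputs and $s^2$ outputs, computes
$$X'_{j_2j_3}=\sum_{j_0,j_1}W_{j_0+j_1s+j_2s^2+j_3s^3}\,X_{j_0j_1}\in[0,1].$$
Multiply row $j_2$ of $X'$ by $\zeta_{2,j_2}$ and column $j_3$ by $\zeta_{3,j_3}$, and add all entries. ∎

## 5 Approximation of polynomials

Lemma 11 provides $s^4$ free weights, which may be far fewer than $N+1$. We therefore pack
$$r=\lceil(N+1)/s^4\rceil$$
coefficients into each weight, once for every precision $k$. Since the $\psi_J$ have only $4k$ digits, the packed sums remain separable after evaluation.

**Theorem 12.** *Let $N\ge2$, and let $p(x)=\sum_{n=0}^Na_nx^n$ satisfy $a_n\ge0$ and $\sum_na_n\le1/2$. There is a machine whose program depends only on $K$ and $r$ and consists of stages $k=4,8,16,\dots$ with the following properties.*

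1. *Stage $k$ takes $O(rk+\kappa k\,\mathbf 1_{\{k<k_*\}})$ steps.*
2. *The output register changes only in the last step of a stage.*
3. *For every input $x\in[0,1]$, the output after stage $k$ is within $7NK^{-k}$ of $p(x)$.*

*Proof.* **Packing.** Put $a_n=0$ for $n>N$. List the pairs $(k,i)$, with $k=4,8,\dots$ and $0\le i<r$, by increasing $k$ and, for fixed $k$, by decreasing $i$. Let $L_{k,i}$ be six times the sum of the first entries of all pairs up to and including $(k,i)$. Then $L_{k,i}$ exceeds its predecessor by $6k$, and $L_{k,i}\le12rk$. Define
$$W_J=\sum_{(k,i)}K^{-L_{k,i}}\,\lfloor a_{J+is^4}\rfloor_{K^{-k}},\qquad0\le J<s^4 .$$
These numbers are nonnegative, and $\sum_JW_J\le\frac12\sum_{(k,i)}K^{-L_{k,i}}\le1$.

Stage $k$ consists of three runs, one for each routine in Lemma 10. We describe a run in which that routine succeeds. As before, $\delta=K^{-k}$.

**Evaluation.** Lemma 11 computes
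$$Y=\sum_{(k',i')}K^{-L_{k',i'}}S_{k',i'}\in[0,1],\qquad S_{k',i'}=\sum_J\lfloor a_{J+i's^4}\rfloor_{K^{-k'}}\,\psi_J .$$
Here the $\psi_J$ are those of the current stage. Hence $S_{k',i'}\in[0,1/2]\cap K^{-k'-4k}\mathbb Z$.

**Unpacking.** Fix $i$ and consider $K^{L_{k,i}}Y$. A pair $(k',i')$ that precedes $(k,i)$ has $k'\le k$ and $L_{k,i}-L_{k',i'}\ge6k$. Its contribution lies in $K^k\mathbb Z\subset2\mathbb Z$. The pairs that follow $(k,i)$ contribute at most $\frac12\sum_{j\ge1}\delta^{6j}\le\delta^6$ in total. Since $S_{k,i}+\delta^6\le1$, we obtain
$$u_i:=\tau(K^{L_{k,i}}Y)\in[S_{k,i},\,S_{k,i}+\delta^6].\tag{5}$$
Folding $Y$ at most $12rk$ times thus produces $u_{r-1},\dots,u_0$, in this order.

**Summation.** Start with $w=0$. Each time a value $u_i$ appears, pause the folding and use Lemma 7 to set
$$w\leftarrow\min\{1,\,zw+u_i\}.$$
The exact Horner recursion, with $S_{k,i}$ in place of $u_i$, stays in $[0,1/2]$. Taking the minimum with 1 therefore does not increase the error. By (5), the final value of $w$ is within $r\delta^6\le(N+1)\delta$ of
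$$\sum_{i<r}z^iS_{k,i}=\sum_{i<r}\sum_J\lfloor a_{J+is^4}\rfloor_\delta\,\psi_Jz^i .$$
Truncating the coefficients contributes an error of at most $(N+1)\delta$. By (4), the approximate monomials contribute at most $\frac12(4N+8)\delta$. Altogether,
$$|w-p(x)|\le(4N+6)\delta\le7N\delta .$$

**Output.** Store the results of the three runs in separate registers, and write their median to the output register. At least two results obey the last bound, so the median does too. An unsuccessful run affects only its own result and work registers, and the latter are reinitialized before further use.

All routines have size at most $s^2=K^4$, and there are $O(1)$ instructions. Unpacking and summation take $O(rk)$ steps. Lemmas 10 and 11 account for the remaining steps. The coefficients enter only through the linear instruction in Lemma 11, so the program does not depend on them. ∎

It remains to remove the sign restriction and to convert stages into time steps.

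*Proof of Theorem 2.* We may assume $\|a\|_D>0$. For $\epsilon,\epsilon'\in\{\pm1\}$, put
$$p_{\epsilon,\epsilon'}(y)=\frac1{2\|a\|_D}\sum_{n=1}^N\rho(\epsilon'\epsilon^na_n)\,D^ny^n .$$
These four polynomials satisfy the hypotheses of Theorem 12, and
$$p(x)=a_0+2\|a\|_D\sum_{\epsilon,\epsilon'}\epsilon'\,p_{\epsilon,\epsilon'}\big(\rho(\epsilon x/D)\big).$$
Apply Theorem 12 and Lemma 5 to each of them, and run the four RNNs in parallel on the inputs $\epsilon x/D$. Their timing is identical. The scalings and the final linear combination affect only $A_x$, $A_o$, and $b_o$. The resulting RNN has dimension at most $C_1K^4$, for an absolute constant $C_1\ge1$, and recurrent weights bounded by $K^{O(1)}$.

Put $m_0=\max\{16C_1,56\}$, and let $K$ be the largest power of two with $C_1K^4\le m$. Then
$$K^4\asymp m,\qquad\kappa\asymp\log m,\qquad r\asymp\max\{1,N/m^2\},\qquad\kappa/r\asymp\gamma .$$

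Let $k(t)$ be the stage whose result is displayed at time $t$, with $k(t)=2$ if there is none yet. If a result is displayed, the error is at most $56N\|a\|_DK^{-k(t)}$. Otherwise the output is $a_0$, and the error is at most $\|a\|_D=K^2\|a\|_DK^{-k(t)}$. In both cases,
$$e_t(\mathcal R,p)\le mN\|a\|_D\,2^{-\kappa k(t)}.\tag{6}$$

The result of stage $2k(t)$ is not yet displayed at time $t$. Summing the stage lengths gives
$$t\le C_2\big(r\,k(t)+\kappa\min\{k(t),k_*\}\big)$$
for an absolute constant $C_2$. Thus $k(t)\ge t/(C_2(r+\kappa))$ for all $t$. As $\kappa/(r+\kappa)\asymp\min\{\gamma,1\}$, inequality (6) gives (2).

If $t\ge8C_2(\log m)^{13}\ge2C_2\kappa k_*$, then $k(t)\ge t/(2C_2r)$, and (6) gives (1). ∎

## 6 Lower bounds

Two obstructions account for the two regimes of $\gamma$. The number of affine pieces grows by a factor of at most $m+1$ per step, and a network has only $O(m^2)$ weights in which to store $N+1$ coefficients.

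By adding inactive neurons, we may assume that the dimension is exactly $m$. The number of weights is then $P=m^2+3m+1\le3m^2$. In parts 2 and 3, we therefore have $N+1\ge2P$.

*Proof of Theorem 3, part 1.* On an interval where the hidden state is affine in $x$, the next step creates at most $m$ breakpoints. The output at time $t$ thus has at most $(m+1)^{t+1}$ affine pieces.

Choose an interval $I\subset[-D,D]$ on which $|p''|\ge c_p>0$. The output is affine on a subinterval of length $\lambda=|I|(m+1)^{-t-1}$. Taking the second difference at its endpoints and midpoint gives $e_t\ge c_p\lambda^2/16$. ∎

*Proof of part 2.* Put $L=m\Lambda\ge2$. Fix an integer $H$, and consider the box of weight vectors $\vartheta\in\mathbb R^P$ whose recurrent weights are bounded by $\Lambda$ and whose other weights are bounded by $H$. In this proof, implied constants may depend on everything except $t$.

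For $|x|\le D$, we have $\|h[t]\|_\infty=O(L^t)$. For two weight vectors in the box, the distance $\Delta_t$ between the hidden states satisfies
$$\Delta_t\le L\Delta_{t-1}+O(L^t)\|\vartheta-\vartheta'\|_\infty .$$
The output at time $t$ is therefore $O(L^{2t})$-Lipschitz in $\vartheta$, uniformly in $x$.

Fix $g>4P\log L/(N+1)$, and cover the box by $O((L^{2t}2^{gt})^P)$ cubes of side $L^{-2t}2^{-gt}$. Suppose two polynomials are approximated within $2^{-gt}$ at time $t$ by networks from the same cube. Then they differ by $O(2^{-gt})$ on $[-D,D]$. By equivalence of norms, so do their coefficient vectors. The set of $a$ for which some network in the box has $e_t\le2^{-gt}$ thus has measure
$$O\big(L^{2Pt}\,2^{-gt(N+1-P)}\big).$$
This is summable in $t$. By the Borel–Cantelli lemma, almost every $a$ belongs to only finitely many of these sets. Taking the union of the exceptional sets over integers $H$ and rational $g$ proves
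$$\Gamma(\mathcal R,p)\le\frac{4P\log L}{N+1}\le\frac{12m^2\log(m\Lambda)}N .\qquad∎$$

For part 3 we use the following bound [18, Theorem 8.3]; see also [11]. If $f_1,\dots,f_M$ are polynomials of degree at most $\Delta$ in $P\le M$ real variables, then the vector $(\mathbf 1_{\{f_i>0\}})_{i\le M}$ takes at most
$$2(2eM\Delta/P)^P\le(11M\Delta)^P\tag{7}$$
distinct values.

*Proof of part 3.* By scaling, assume $D=1$. Let $x_j=j/N$ for $0\le j\le N$. The coefficient $\ell^1$-norms of the corresponding Lagrange polynomials sum to at most
$$\sum_{j=0}^N\frac{2^NN^N}{j!\,(N-j)!}=\frac{4^NN^N}{N!}\le2^{4N}.$$
With $\eta=2^{-4N}$, every vector in $[0,\eta]^{N+1}$ is therefore interpolated by a polynomial with $\|a\|_1\le1$.

Let $Q\in\mathbb N$, and suppose that each such polynomial admits an RNN with $e_t<\eta/(2Q)$. Compare the output at time $t$ and each input $x_j$ with the thresholds $\eta/Q,2\eta/Q,\dots,\eta$. Interpolating the midpoints of the $Q$ cells shows that at least $Q^{N+1}$ comparison patterns occur as $\vartheta$ varies. We bound their number in two ways.

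First, fix which neurons are active before time $u$, at all inputs $x_j$. The $(N+1)m$ preactivations at time $u$ are then polynomials in $\vartheta$ of degree at most $u+1$. Once all activations up to time $t$ are fixed, the outputs have degree at most $t+2$. Applying (7) at each time, and then to the thresholds, gives
$$Q^{N+1}\le Q^P\big(11(N+1)m(t+2)\big)^{P(t+2)}.$$

Second, each input has at most $2^{m(t+1)}$ activation histories. Each history contributes $m(t+1)+Q\le Q\,2^{m(t+1)}$ polynomials, namely its preactivations and its threshold comparisons. The signs of all these polynomials determine the pattern. A single application of (7) gives
$$Q^{N+1}\le Q^P\big(11(N+1)(t+2)\,4^{m(t+1)}\big)^P .$$

Since $N+1\ge2P$, the two estimates imply
$$\log Q\le C_3\Big(\log N+t\,\frac{m^2}N\min\{m,\log(Nt)\}\Big)$$
for an absolute constant $C_3$. Take the least $Q$ that violates this inequality. Then some polynomial with $\|a\|_1\le1$ has $e_t\ge2^{-4N}/(2Q)$ for every RNN, which is the claim. ∎

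## 7 Conclusion and Outlook

For polynomials of degree $N$, the best convergence exponent of a fixed ReLU RNN with hidden dimension $m\ge m_0$ and polynomially bounded recurrent weights has order $\min\{1,m^2/N\}\log m$. Up to $m\asymp\sqrt N$, the exponent grows like the number of weights times $\log m$. Beyond that point it grows only logarithmically.

Three limitations remain. We have not optimized the absolute constants, so the improvement over [1–3] concerns orders of growth. As in [2, 3], and unlike in [1], some weights encode infinite digit sequences, and we assume exact arithmetic. Finally, for unrestricted weights and $m\to\infty$ with $m=N^{o(1)}$, a factor $\min\{m,\log N\}/\log m$ separates our upper and lower bounds. Closing this gap and finding the corresponding trade-off in several variables are natural next problems.
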